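# Tight Bounds on the Number of Steps in the Boundary Bin-Pair Selection Problem

Claude

*Autonomous unpublished manuscript*

In the boundary bin-pair selection problem (BBPS problem), two bins are chosen from each of $n$ histograms of length $m$. The chosen bins must have total height at least $T$, and the area between them is to be maximized. The optimal area is a step function of $T$, and the algorithm Quick-BBPS of Jhong and Wu works by storing its steps. We ask how many steps an image with $N$ pixels can produce, that is, how many there can be for integer histograms of total mass at most $N$.

When $m$ is unrestricted, we prove that the maximum is $\Theta(\min\{N,\,N^{2n/(2n+1)}(\ln N)^{(2n-1)/(2n+1)}\})$, with constants independent of both $n$ and $N$. For each fixed $n$, we also find the order of the maximum for all $m$ and $N$, and show that rounded Laplace histograms of a suitable scale attain it. The exchange argument behind the upper bound gives a deterministic algorithm which solves the BBPS problem on integer histograms, for all $T$ at once, in time $O(nm+nN\log N)$. The general multiple-histogram-modification problem is solved exactly within the same time.

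**Keywords:** boundary bin-pair selection, step function, Pareto optimum, sumset, dynamic programming, multiple histogram modification

## 1. INTRODUCTION

Let $V^1,\dots,V^n$ be histograms with $m$ bins each and non-negative integer heights. A selection picks two boundary bins $\ell_i<r_i$ in every $V^i$. Its capacity is the total height of the $2n$ boundary bins, and its area is the total height of the bins strictly between them. Let $B(u)$ be the largest area of a selection with capacity at least $u$. The BBPS problem of Jhong and Wu [1] asks for a selection attaining $B(T)$. We call an integer $u$ a *step* if $B(u)>B(u+1)$.

The problem comes from the multiple histograms modification (MHM) method of Li et al. [2] for reversible data hiding. There the histograms count prediction errors, so their total mass $N$ is the number of cover pixels. The capacity is the number of bits that can be embedded, and the area counts the pixels that are left alone. The steps correspond to the Pareto-optimal compromises between the two.

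In [1], the problem is solved in time $O(nm^2T)$. The algorithm Quick-BBPS given there keeps only the steps of its subproblems, in the manner of Nemhauser and Ullmann [3]. Its analysis bounds the number of steps by $O(m^2)$ for one histogram and by $O(T)$ for several. General results on Pareto sets do not determine the true number. The BBPS problem is a multiple-choice knapsack problem, and such a problem can have $N$ Pareto points with two classes and all totals below $N$: take the classes $\{(j,j)\}$ and $\{(jq,jq)\}$ with $0\le j<q=\sqrt N$. The bounds of Beier and Vöcking [4] concern random knapsack instances. Jarník's $O(N^{2/3})$ bound for convex lattice polygons [5] covers only vertices of the convex hull.

On the algorithmic side, step functions can be combined by computing Pareto sums, which is closely related to monotone $(\min,+)$-convolution [6, 7]. For length and values $O(N)$, this convolution takes time $N^{3/2+o(1)}$, by the randomized algorithm of Chi et al. [8] or its derandomization by Jin et al. [9]. Using it along a balanced tree computes all of $B$ in time $O(nm)+N^{3/2+o(1)}$.

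In this paper, we determine the order of the largest possible number of steps. To our knowledge this question has not been considered before. Put
$$\Phi=N^{\frac{2n}{2n+1}}(\ln N)^{\frac{2n-1}{2n+1}}.$$
When $m$ is unrestricted, the answer is $\Theta(\min\{N,\Phi\})$ with absolute constants (Theorem 3). Thus the maximum for one histogram is $\Theta(N^{2/3}\ln^{1/3}N)$, and linearly many steps first become possible at about $\ln N/(2\ln\ln N)$ histograms. For fixed $n$ and given $m$, the answer is $\Theta(\min\{m^{2n},(Nm^{2n-1})^{1/2},\Phi\})$ (Theorem 2). This order is attained by rounded Laplace distributions, a common model for prediction errors, with a scale depending on $m$ and $N$.

It follows that, for fixed $n\ge2$ and unrestricted $m$, Quick-BBPS forms $\Omega(N^{4/3})$ sums in the worst case. We give a simple algorithm called Sieve-BBPS which computes all of $B$ in time $O(nm+nN\log N)$ (Theorem 4). This improves the term $N^{3/2+o(1)}$ by a power of $N$ whenever $n\le N^{1/2-\varepsilon}$. Appendix A applies it to the general MHM problem, for which [1] knew of no efficient algorithm.

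Our upper bounds rest on one observation: moving a boundary inward to a taller bin gains only the difference of two heights, but loses at least the whole new height. We combine it with two classical tools. Lemma 3 is a discrete form of the one-sided Hardy–Littlewood maximal inequality (see Riesz [10]). Lemma 4 uses the second-moment method for sumsets, as in Romanoff [11].

## 2. The Step-Counting Problem

An *instance* consists of vectors $V^1,\dots,V^n\in\mathbb Z_{\ge0}^m$ with $m\ge2$. Its *mass* $W$ is the sum of all entries. A *selection* is a sequence $x=\langle(\ell_i,r_i):1\le i\le n\rangle$ with $1\le\ell_i<r_i\le m$. Define
$$\operatorname{cap}(x)=\sum_{i=1}^n\bigl(V^i_{\ell_i}+V^i_{r_i}\bigr),\qquad \operatorname{cost}(x)=\sum_{i=1}^n\Bigl(\sum_{j\le\ell_i}V^i_j+\sum_{j\ge r_i}V^i_j\Bigr).$$
The area of $x$ is $W-\operatorname{cost}(x)$, and $\operatorname{cap}(x)\le\operatorname{cost}(x)\le W$. For $u\in\mathbb Z$, let
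$$F(u)=\min\{\operatorname{cost}(x):\operatorname{cap}(x)\ge u\},\qquad B(u)=W-F(u),$$
where $\min\emptyset=\infty$. The value $B(u)$ is denoted by $B[1,n,u]$ in [1], where steps are called discontinuous inputs.

The function $F$ is non-decreasing and is constant for $u\le0$. An integer $u$ is a step exactly when $F(u)<F(u+1)$. In that case every selection attaining $F(u)$ has capacity exactly $u$. So all steps lie in $[0,W]$. The largest possible capacity is always a step.

**Problem.** (Step-Counting Problem) For $N\ge3$, find the largest number $S(n,m,N)$ of steps of an instance with $n$ histograms of length $m$ and mass at most $N$. Find also $S(n,N)=\max_mS(n,m,N)$.

Throughout the paper we write
$$d=2n,\qquad L=\ln N,\qquad K_0=\bigl(N/L^{d-1}\bigr)^{1/(d+1)},$$
so that $\Phi=N/K_0=K_0^dL^{d-1}\ge1$.

## 3. An Upper Bound on the Number of Steps

An index $k$ is a *left record* of $V$ if $V_k>V_j$ for all $j<k$. It is a *right record* if $V_k>V_j$ for all $j>k$. The following lemma slightly sharpens Lemma 2 of [1].

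**Lemma 1.** If $F(u)$ is finite, it is attained by a selection in which every $\ell_i$ is a left record and every $r_i$ is a right record.

**Proof.** Among the selections attaining $F(u)$, take one maximizing $\sum_i(r_i-\ell_i)$. If $\ell_i$ is not a left record, some $j<\ell_i$ has $V^i_j\ge V^i_{\ell_i}$. Replacing $\ell_i$ by $j$ neither lowers the capacity nor raises the cost, which contradicts our choice. The argument for $r_i$ is symmetric. $\square$

List the left records of a histogram from left to right. Let $a_j$ be the height of the $j$-th one, and let $c_j$ be the prefix sum up to and including it. Then
$$0\le a_1<a_2<\cdots,\qquad c_1\ge a_1,\qquad c_j-c_{j-1}\ge a_j\quad(j\ge2).\tag{1}$$
We call a finite sequence of integer pairs $(a_j,c_j)$ satisfying (1) a *chain*. The right records, listed from right to left with their suffix sums, also form a chain. So an instance has $d$ chains.

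Fix an instance of mass at most $N$ and a real number $K\ge1$. The $j$-th record of a chain is *crowded* if $j\ge2$ and $a_j-a_{j-1}\le a_j/K$. Otherwise it is *isolated*.

**Lemma 2.** Each of the $d$ chains has at most $\min\{m,3KL\}$ isolated records.

**Proof.** Let $z_1<\dots<z_s$ be their heights. Clearly $s\le m$. If $s\ge2$, then $z_2\ge1$, and $z_{t-1}<(1-1/K)z_t\le e^{-1/K}z_t$ for $2\le t\le s$. Hence $N\ge z_s\ge e^{(s-2)/K}$. So $s\le2+KL\le3KL$ in all cases. $\square$

Call an integer $u$ *steep* if $F(u)$ is finite and $F(u)-F(u-\delta)\ge K\delta$ for some integer $\delta\ge1$.

**Lemma 3.** At most $N/K$ integers are steep.

**Proof.** All steep integers lie in $[1,N]$. Let $u_1$ be the largest one, with witness $\delta_1$. Let $u_2$ be the largest one not exceeding $u_1-\delta_1$, with witness $\delta_2$, and continue as long as possible. The intervals $(u_t-\delta_t,u_t]$ are disjoint and cover all steep integers. On $(-\infty,u_1]$ the function $F$ is non-decreasing with values in $[0,N]$. Therefore
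$$K\sum_t\delta_t\le\sum_t\bigl(F(u_t)-F(u_t-\delta_t)\bigr)\le N.\qquad\square$$

**Theorem 1.** For all $n\ge1$, $m\ge2$ and $N\ge3$,
$$S(n,m,N)\le\min\bigl\{2N,\ m^d,\ (2d+3)(Nm^{d-1})^{1/2},\ 14\Phi\bigr\}.$$

**Proof.** The first two bounds follow by counting capacities and selections. For the others, we show that every $K\ge1$ satisfies
$$S(n,m,N)\le1+\frac{2N}{K}+2dK\min\{m,3KL\}^{d-1}.\tag{2}$$

For each step $u$, choose a selection $x_u$ as in Lemma 1. These selections are distinct, since $\operatorname{cap}(x_u)=u$. At most $1+N/K$ steps satisfy $u\le N/K$.

Suppose that $x_u$ uses a crowded record $(a_j,c_j)$, and put $\delta=a_j-a_{j-1}$. Replace it by the preceding record of its chain. This moves a boundary outward, so we still have a selection. Its capacity is $u-\delta$. By (1), its cost is at most $F(u)-a_j\le F(u)-K\delta$. Thus $u$ is steep, and by Lemma 3 there are at most $N/K$ such steps.

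For each remaining step, all $d$ boundary bins of $x_u$ are isolated records, and one of them has height greater than $N/(dK)$. The instance has at most $dK$ bins that tall, and each can serve as a left or a right boundary. By Lemma 2, each of the other $d-1$ boundaries has at most $\min\{m,3KL\}$ choices. This proves (2).

If $N\ge m^{d-1}$, the third bound follows from (2) with $K=(N/m^{d-1})^{1/2}$. Otherwise it follows from the first bound. If $K_0\ge6$, then (2) with $K=K_0/6$ gives
$$S(n,m,N)\le1+12\Phi+\tfrac{2d}{3}\,2^{-d}\,\Phi\le14\Phi.$$
If $K_0<6$, then $2N<12\Phi$, and the first bound suffices again. $\square$

## 4. Matching Lower Bounds

We now construct histograms in which cost is essentially a linear function of capacity. The number of steps is then governed by the number of attainable capacities, which is the size of a sumset. We obtain large sumsets from randomly shifted geometric progressions.

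A non-empty finite set of integers, all at least $2$, is called *$K$-spaced* if any two consecutive elements $a<a'$ satisfy $K(a'-a)\ge a'$.

**Lemma 4.** Let $X$ be a non-empty finite set of integers. Let $k\ge b\ge1$ be integers, and let $y\ge4b|X|$ be real. There is $\varphi\in[0,1)$ such that
$$A=\bigl\{\lfloor ye^{(j+\varphi)/b}\rfloor:0\le j<k\bigr\}$$
is $4b$-spaced and $|X+A|\ge k|X|/2$.

**Proof.** Put $w_j=ye^{(j+\varphi)/b}\ge4b$ and $a_j=\lfloor w_j\rfloor$. Since $1-e^{-1/b}\ge1/(2b)$,
$$a_{j+1}-a_j>\frac{w_{j+1}}{2b}-1\ge\frac{w_{j+1}}{4b}\ge\frac{a_{j+1}}{4b}.$$
So for every $\varphi$ the set $A$ has $k$ elements and is $4b$-spaced.

Now choose $\varphi$ uniformly at random. For $z\in\mathbb Z$, let $\nu(z)$ count the ordered pairs $j\ne j'$ with $a_j-a_{j'}=z$. We claim that $\mathbb E\,\nu(z)\le4b^2/y$. As $\nu(0)=0$ and $\nu(-z)=\nu(z)$, we may assume $z\ge1$. If $a_{j+h}-a_j=z$, then $h\ge1$ and
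$$z-1<ye^{(j+\varphi)/b}\bigl(e^{h/b}-1\bigr)<z+1.\tag{3}$$
The middle term is at least $yh/b\ge4$. So (3) forces $z\ge4$ and $h<b(z+1)/y$.

For fixed $h$, condition (3) confines $j+\varphi$ to an interval of length $b\ln\frac{z+1}{z-1}\le\frac{2b}{z-1}$. The expected number of integers $j$ with $j+\varphi$ in a given interval is the length of that interval. Hence, for $z\ge4$,
$$\mathbb E\,\nu(z)\le\frac{b(z+1)}{y}\cdot\frac{2b}{z-1}\le\frac{4b^2}{y},$$
which proves the claim.

Let $E$ count the solutions of $\xi+a=\xi'+a'$ with $\xi,\xi'\in X$ and $a,a'\in A$. Then $E=k|X|+\sum_{\xi,\xi'}\nu(\xi'-\xi)$. Since $4b^2/y\le k/|X|$, some $\varphi$ gives $E\le2k|X|$. For this $\varphi$, the Cauchy–Schwarz inequality gives $|X+A|\ge(k|X|)^2/E\ge k|X|/2$. $\square$

**Definition 1.** The *rounded Laplace histogram* of length $m$ with scale $b\ge1$, weight $\lambda>0$ and center $\mu\in\mathbb R$ is given by
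$$V_j=\lfloor G(j)\rfloor-\lfloor G(j-1)\rfloor\quad(1\le j\le m),\qquad G(z)=\frac{\lambda}{2b}\int_{-\infty}^{z}e^{-|s-\mu|/b}\,ds.$$

Its mass is at most $\lambda$. Put $p_j=G(j)-G(j-1)$ and $\gamma=1/(1-e^{-1/b})$. Then $\lfloor p_j\rfloor\le V_j\le p_j+1$ and $1\le\gamma\le2b$. Integrating the identity $G'=\min\{G,\lambda-G\}/b$ gives
$$G(j)\ge\gamma p_j,\qquad\lambda-G(j-1)\ge\gamma p_j.\tag{4}$$
The first inequality is an equality for $j\le\mu$, and the second for $j\ge\mu+1$.

**Lemma 5.** Let $b$ and $k$ be positive integers with $b\le k\le b\ln b$, and let $m\ge2k+4$. There are $n$ rounded Laplace histograms of length $m$ and scale $b$, with total mass at most $132nb^2k^{d-1}$, which have at least $2^{-d}bk^{d-1}/(6n+1)$ steps.

**Proof.** First we construct the sumset. Put $Z=12bk^{d-1}$ and $\zeta=b\ln Z$. Let $k_i=k$ for $i<d$, let $k_d=b$, and let $y_i=Ze^{-k_i/b}$. Then $y_d=Z/e\ge4bk^{d-1}$. For $i<d$ we have $y_i\ge Z/b\ge12bk^{d-2}$. Thus $y_i\ge4bk^{i-1}$ for all $i$.

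Start with $X_0=\{0\}$. For $i=1,\dots,d$, apply Lemma 4 to $X_{i-1},k_i,y_i$ to obtain a set $A_i$, and put $X_i=X_{i-1}+A_i$. The lemma applies because $|X_{i-1}|\le k^{i-1}$. We get $|X_d|\ge2^{-d}bk^{d-1}$. Moreover, there are real numbers $\psi_i$ with
$$A_i=\bigl\{\lfloor e^{t/b}\rfloor:\zeta-k_i\le t<\zeta,\ t\equiv\psi_i\ (\mathrm{mod}\ 1)\bigr\}.$$

Next we define the $i$-th histogram. Choose $\alpha\in[\zeta,\zeta+1)$ and $\mu\in[k+2,k+3)$ such that
$$\alpha\equiv\frac{\psi_{2i}+\psi_{2i-1}}2,\qquad\mu\equiv\frac{\psi_{2i}-\psi_{2i-1}}2\pmod 1.$$
Use the center $\mu$ and the weight $\lambda=2\gamma e^{\alpha/b}\le4ebZ\le132b^2k^{d-1}$. The equality cases of (4) give
$$p_j=e^{(\alpha-\mu+j)/b}\quad(j\le\mu),\qquad p_j=e^{(\alpha+\mu+1-j)/b}\quad(j\ge\mu+1).$$
Every exponent $t$ occurring in $A_{2i-1}$ or $A_{2i}$ satisfies $0<\alpha-t<k+1$. If $t$ occurs in $A_{2i-1}$, then $\ell=\mu-(\alpha-t)$ is an integer in $(1,\mu)$ with $p_\ell=e^{t/b}$. If $t$ occurs in $A_{2i}$, then $r=\mu+1+(\alpha-t)$ is an integer in $(\mu+1,2k+5)$ with $p_r=e^{t/b}$.

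Consequently, for every $u\in X_d$ there is a selection $x_u$ with $\ell\le\mu\le r-1$ in each histogram, such that the numbers $\lfloor p_j\rfloor$ at its $d$ boundaries sum to $u$. In particular $\operatorname{cap}(x_u)\ge u$.

Finally we count steps. Let $\Lambda$ be the sum of the $n$ weights. In one histogram, the area between $\ell$ and $r$ is $\lfloor G(r-1)\rfloor-\lfloor G(\ell)\rfloor$, which is within $1$ of $G(r-1)-G(\ell)$. By (4),
$$G(r-1)-G(\ell)\le\lambda-\gamma(p_\ell+p_r),$$
with equality if $\ell\le\mu\le r-1$. Hence every selection $x$ has area at most
$$\Lambda+n-\gamma(\operatorname{cap}(x)-2n)\le\Lambda-\gamma(\operatorname{cap}(x)-3n),$$
while $x_u$ has area at least $\Lambda-n-\gamma(u+2n)\ge\Lambda-\gamma(u+3n)$.

It follows that $B(u)>B(u+6n+1)$. So $[u,u+6n]$ contains a step for every $u\in X_d$. Each step lies in at most $6n+1$ of these intervals. $\square$

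**Theorem 2.** For each fixed $n$, and for all $m\ge2$ and $N\ge3$,
$$S(n,m,N)=\Theta(\Psi),\qquad\text{where }\Psi=\min\bigl\{m^{2n},\ (Nm^{2n-1})^{1/2},\ \Phi\bigr\}.$$
The constants depend only on $n$. The lower bound is attained by rounded Laplace histograms with a common scale.

**Proof.** The upper bound is Theorem 1. Every instance has a step, so for the lower bound we may assume that $\Psi$ is large in terms of $n$. Then $m$, $N$ and $K_0$ are large, and $L\le(d+2)\ln K_0$. Put
$$\kappa=\min\{m,K_0L\},\qquad\beta=\min\bigl\{\kappa,(N/\kappa^{d-1})^{1/2}\bigr\}.$$
We have $(K_0L)^d=L\Phi\ge\Phi$ and $(N(K_0L)^{d-1})^{1/2}=\Phi$. Therefore
$$\beta\kappa^{d-1}=\min\bigl\{\kappa^d,(N\kappa^{d-1})^{1/2}\bigr\}=\Psi,\qquad\beta^2\kappa^{d-1}\le N.$$
Since $(N/\kappa^{d-1})^{1/2}\ge K_0$, either $\beta=\kappa$ or $\beta\ge K_0$. In both cases $\beta$ is large and $\kappa\le(d+2)\beta\ln\beta$.

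Let $\eta=1/(12n)$, $b=\lfloor\eta\beta\rfloor$ and $k=\max\{b,\lfloor\eta^2\kappa\rfloor\}$. As $\beta$ is large,
$$\eta^2\kappa\le\tfrac13\eta\beta\ln\beta\le b\ln b,$$
so $b\le k\le b\ln b$. Also $k\le\eta\kappa\le m/12$, so $2k+4\le m$. Lemma 5 now gives an instance of mass at most $132n\eta^{d+1}N\le N$. It has $\Omega(bk^{d-1})=\Omega(\beta\kappa^{d-1})=\Omega(\Psi)$ steps. $\square$

**Remark 1.** At stage $t$, Quick-BBPS adds each stored step of $V^1,\dots,V^{t-1}$ to each stored step of $V^t$ (see Remark 4 of [1]). For fixed $n\ge2$ and unrestricted $m$, the worst-case number of these additions is
$$\Theta\bigl(S(n-1,N)\,S(1,N)\bigr)=\Theta\Bigl(N^{\frac53-\frac1{2n-1}}(\ln N)^{\frac43-\frac2{2n-1}}\Bigr).$$
The upper bound follows from Theorem 1. For the lower bound, apply Theorem 2 with length $N$ and mass $\lfloor N/2\rfloor$, once to the first $n-1$ histograms and once to the last. Take $T$ to be the largest capacity, so that all steps are stored.

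### 4.1 Another construction for arbitrarily many histograms

The constants in Theorem 2 deteriorate as $n$ grows. In this subsection we remove this dependence when $m$ is unrestricted. We first make the relation between cost and capacity exact.

**Lemma 6.** Let $K\ge2$ be an integer, and let $A_1,\dots,A_{2t}$ be $K$-spaced sets. There is an instance with $t$ histograms and mass at most $2K\sum_i\max A_i$ in which every element of $A_1+\dots+A_{2t}$ is a step.

**Proof.** For a $K$-spaced set $A=\{a_1<\dots<a_k\}$, put $a_0=1$ and build a block of bins as follows. Begin with a bin of height $1$. For $j=1,\dots,k$, append $K(a_j-a_{j-1})-a_j$ bins of height $1$, followed by a *marked* bin of height $a_j$. These counts are non-negative; for $j=1$ this uses $K,a_1\ge2$. The prefix sum at the $j$-th marked bin is $1+K(a_j-1)$.

The $i$-th histogram consists of the block of $A_{2i-1}$, then $K\max(A_{2i-1}\cup A_{2i})$ bins of height $1$, and then the reversed block of $A_{2i}$. Append zeros to give all histograms the same length. The mass is within the stated bound.

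Every bin of height $a$ has prefix sum at least $1+K(a-1)$. This is clear for $a\le1$. It holds with equality at the marked bins of the first block. At the marked bins of the second block, the middle part alone contributes at least $Ka$. The symmetric statement holds for suffix sums. Thus every selection satisfies
$$\operatorname{cost}(x)\ge K\operatorname{cap}(x)-2t(K-1).\tag{5}$$
Each $u\in A_1+\dots+A_{2t}$ is the capacity of a selection of marked bins for which (5) is an equality. Hence $F(u)=Ku-2t(K-1)<F(u+1)$. $\square$

To keep the mass small, we will use sets whose largest elements are bounded by geometric series. Their sizes are governed by the following sequence. Given an integer $b\ge10$, define
$$R_0=1,\qquad\sigma_s=1+\tfrac14\ln R_s,\qquad R_{s+1}=b\,\sigma_sR_s.$$

**Lemma 7.** For every $s\ge1$, we have $R_s\ge(b/10)^s\sigma_s^{s-1}$.

**Proof.** For $s=1$ we have $R_1=b$. Assume the bound for $s$, and put $\rho=\ln R_s\ge s\ln b$. The induction hypothesis gives $(s-1)\ln\sigma_s\le\rho$, and the definition of $\sigma_s$ gives $\ln\sigma_s\le\rho/4$. Hence $s\ln(b\sigma_s)\le9\rho/4$. Since $4\sigma_s\ge\rho$,
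$$\frac{\sigma_{s+1}}{\sigma_s}=1+\frac{\ln(b\sigma_s)}{4\sigma_s}\le1+\frac9{4s}.$$
So $\sigma_{s+1}^s\le e^{9/4}\sigma_s^s\le10\sigma_s^s$. Therefore $R_{s+1}\ge b(b/10)^s\sigma_s^s\ge(b/10)^{s+1}\sigma_{s+1}^s$. $\square$

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $n\ge1$ and $N\ge3$,
$$c\min\{N,\Phi\}\le S(n,N)\le14\min\{N,\Phi\}.$$

**Proof.** The upper bound is Theorem 1. For the lower bound, we may assume that $N$ exceeds an absolute constant. Put
$$b=\lceil80\max\{1,K_0\}\rceil,\qquad H=\lfloor N/(1000b)\rfloor.$$
For every $n$ we have $K_0\le(N/L)^{1/3}$. So for large $N$, uniformly in $n$, we have $H\ge b^2$ and $H=\Omega(\min\{N,\Phi\})$. We construct an instance with at least $H$ steps.

First we show that $R_d\ge H$. Let $z=bR_d$. Then $z\le R_d^2$, so $\sigma_d\ge\frac18\ln z$. By Lemma 7,
$$\frac{z}{(\ln z)^{d-1}}\ge\Bigl(\frac b{80}\Bigr)^{d+1}\ge K_0^{d+1}=\frac N{(\ln N)^{d-1}}.$$
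The function $w\mapsto w/(\ln w)^{d-1}$ is strictly increasing for $w\ge e^{d-1}$, and $z\ge b^{d+1}\ge e^{d-1}$. Hence $N\le z$, and $R_d\ge N/b\ge H$.

Let $g\in\{1,\dots,d\}$ be the least index with $R_g\ge H$. Put $M_i=\lceil H/R_{g-i}\rceil$ for $0\le i\le g$, so that $M_0=1$ and $M_g=H$. We choose $4b$-spaced sets $A_1,\dots,A_g$ in turn, with $|A_1+\dots+A_i|\ge M_i$.

At stage $i$, write $s=g-i$. Let $X$ be an $M_{i-1}$-element subset of the preceding sumset, with $X=\{0\}$ for $i=1$. Apply Lemma 4 with $y=4bM_{i-1}$ and $k=\lceil2b\sigma_s\rceil$. The resulting set $A_i$ satisfies
$$|X+A_i|\ge b\sigma_sM_{i-1}\ge\frac{b\sigma_sH}{R_{s+1}}=\frac H{R_s}.$$
The left side is an integer, so it is at least $M_i$.

Next we bound the elements. We have $e^{k/b}\le e^{2+1/b}R_s^{1/2}\le7.5R_s^{1/2}$ and $M_{i-1}\le H/(bR_s)+1$. Hence
$$\max A_i\le ye^{k/b}\le30\bigl(HR_s^{-1/2}+bR_s^{1/2}\bigr).$$
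Sum over $0\le s<g$, using $R_{s+1}\ge80R_s$, $R_{g-1}<H$ and $b\le\sqrt H$. This gives
$$\sum_{i=1}^g\max A_i\le60\bigl(H+b\sqrt H\bigr)\le120H.$$

If $g$ is odd, add the set $A_{g+1}=\{2\}$. Lemma 6 with $K=4b$ then gives at most $n$ histograms with at least $H$ steps. Their mass is at most $8b\cdot122H\le N$. Adding all-zero histograms does not change $F$, so we may take exactly $n$ histograms. $\square$

**Remark 2.** Theorem 3 locates the threshold for linearly many steps as $N\to\infty$. If $n\ge L/(2\ln L)$, then $L^d\ge N$, so $K_0\le L^{1/d}=O(1)$ and $S(n,N)=\Theta(N)$. If $n\le(\frac12-\varepsilon)L/\ln L$ for a fixed $\varepsilon>0$, then $K_0\ge N^{1/(d+1)}/L\to\infty$, and so $S(n,N)=o(N)$.

## 5. A Sieve Algorithm for the BBPS Problem

In Section 3, a crowded record could be optimal only where $F$ is steep. In this section we use the same exchange to discard most transitions of the dynamic program without examining them. We work in the word RAM model.

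Fix an integer $D\ge2$. A *$D$-table* is a non-decreasing function $f:\mathbb Z\to\{0,\dots,D\}\cup\{\infty\}$ which is constant for $u\le0$ and satisfies $f(u)\ge u$. It is determined by $f(0),\dots,f(D)$. For a function $f$ and a chain $C=((a_j,c_j))_j$, define
$$(f\oplus C)(u)=\min_j\bigl(f(u-a_j)+c_j\bigr).$$
Let $[\,\cdot\,]_D$ denote the operation of replacing all values above $D$ by $\infty$. If $f$ is a $D$-table, then so is $[f\oplus C]_D$, because $c_j\ge a_j\ge0$.

For a $D$-table $f$ and $1\le y\le2D$, put $\pi(y)=\min\{w\ge0:f(w)\ge y\}$, which is at most $D+1$. For $j\ge2$, put $\delta_j=a_j-a_{j-1}$.

**Lemma 8.** Let $f$ be a $D$-table with $(f\oplus C)(u)\le D$, and let $j$ be the smallest index attaining this value. If $j\ge2$, then some integer $t$ with $1\le t\le2D/a_j$ satisfies
$$\pi(ta_j)-\delta_j\le u-a_j<\pi(ta_j).$$

**Proof.** Put $v=u-a_j$. Both $f(v)$ and $a_j$ are at most $D$. By the choice of $j$, we have $f(v+\delta_j)+c_{j-1}>f(v)+c_j$. So (1) gives $f(v+\delta_j)>f(v)+a_j$.

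Let $t=\lfloor f(v)/a_j\rfloor+1$. Then $ta_j\le2D$ and $f(v)<ta_j\le f(v+\delta_j)$. The first inequality gives $v<\pi(ta_j)$. Since $f(v+\delta_j)>f(v)\ge f(0)$, we have $v+\delta_j>0$. So the second inequality gives $v+\delta_j\ge\pi(ta_j)$. $\square$

Lemma 8 justifies the following procedure.

**Sieve** with input a $D$-table $f$ and a chain $C$

1. Keep the initial part of $C$ on which $c_j\le D$. If it is empty, return the constant $\infty$.
2. Compute $\pi(1),\dots,\pi(2D)$ by one scan of $f$.
3. Set $h(u)=f(u-a_1)+c_1$ for $0\le u\le D$.
4. For each kept $j\ge2$, each $1\le t\le2D/a_j$, and each $v$ with $\pi(ta_j)-\delta_j\le v<\pi(ta_j)$, put $u=v+a_j$. If $0\le u\le D$, set $h(u)=\min\{h(u),f(v)+c_j\}$.
5. Return $[h]_D$, together with an index $j$ attaining each finite entry.

**Lemma 9.** Sieve computes $[f\oplus C]_D$ in time $O(D\log D)$.

**Proof.** Every value tried for $h(u)$ is a term of the minimum defining $(f\oplus C)(u)$. By Lemma 8, an optimal term is tried whenever this minimum is at most $D$. So the output is correct.

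The kept heights are distinct integers in $[0,D]$, so everything except Step 4 takes time $O(D)$. The number of iterations of Step 4 is at most
$$2D\sum_{j\ge2}\frac{a_j-a_{j-1}}{a_j}\le2D\sum_{j\ge2}\ \sum_{w=a_{j-1}+1}^{a_j}\frac1w\le2D(1+\ln D).\qquad\square$$

For a chain $C$, let $C^-$ denote $C$ without its last term.

**Sieve-BBPS** with input $V^1,\dots,V^n$ and $D$

1. For each $i$, compute the left chain $P_i$ and the right chain $Q_i$ of $V^i$, and determine whether its tallest bin is unique.
2. Set $f_0(u)=0$ for $u\le0$ and $f_0(u)=\infty$ for $u>0$.
3. For $i=1$ to $n$, do the following.

   (a) If the tallest bin of $V^i$ is not unique, set $f_i=\text{Sieve}(\text{Sieve}(f_{i-1},P_i),Q_i)$.

   (b) Otherwise, let $f_i$ be the pointwise minimum of $\text{Sieve}(\text{Sieve}(f_{i-1},P_i^-),Q_i)$ and $\text{Sieve}(\text{Sieve}(f_{i-1},P_i),Q_i^-)$.
4. Output $f_n$ and the stored minimizing choices.

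**Theorem 4.** For integer histograms of mass at most $N$, all values of $B$ can be computed deterministically in time $O(nm+nN\log N)$. An optimal selection for any feasible $T$ can then be read off in time $O(n)$. A single feasible $T$ can be handled in time $O(nm+nD^*\log D^*)$, where $D^*=F(T)+2$.

**Proof.** Left records lie at or before the first tallest bin, and right records lie at or after the last one. So a left record $\ell$ and a right record $r$ satisfy $\ell<r$, unless the tallest bin is unique and both are equal to it. Thus Step 3 ranges over exactly the admissible pairs of records, and by Lemma 1 these pairs suffice.

Costs are non-negative, so discarding intermediate values above $D$ does not affect final values that are at most $D$. By Lemma 9 and induction, $f_n=[F]_D$. Tracing back the stored choices gives an optimal selection.

Step 1 takes time $O(nm)$, and the rest takes time $O(nD\log D)$. The choice $D=N$ gives all of $F$, and hence all of $B$. For a single $T$, perform Step 1 once and try $D=2,4,8,\dots$ until $f_n(T)$ is finite. This happens for some $D\le2D^*$, and the running times grow geometrically. $\square$

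**Remark 3.** The exponent of $N$ cannot be lowered for all $n$ at once. By Theorem 2, for fixed $n$ there are instances of length $m=\lceil K_0L\rceil=N^{1/(2n+1)+o(1)}$ with $\Omega(N^{2n/(2n+1)})$ steps. Hence no algorithm lists all steps in time $C_n(m+N^{1-\varepsilon})$ with $\varepsilon>0$ independent of $n$.

**Remark 4.** For a single $T$, the bound of Theorem 4 and the bound $O(nm^2T)$ of [1] are incomparable. Ours is smaller when $D^*\log D^*$ is small compared with $m^2T$.

## 6. CONCLUDING REMARKS

We have determined the order of the largest number of steps of the BBPS value function on integer histograms. The result is uniform in $n$ and $N$ when the length is free, and uniform in $m$ and $N$ when $n$ is fixed. The same structure gives an algorithm whose work per histogram, after reading the input, is nearly linear in the number of pixels.

These are worst-case results, and we make no claim about the number of steps for typical images. It remains open whether the factor $n$ in the term $nN\log N$ can be removed.

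## A. Application to Reversible Data Hiding

In the MHM method, the pixels whose prediction errors lie strictly outside the boundary bins are shifted. Their number is
$$\operatorname{shift}(x)=\operatorname{cost}(x)-\operatorname{cap}(x).$$
The following two problems appear in [2] and in the appendix of [1], respectively.

**Problem.** (General MHM Problem) Given $T\ge1$, minimize $\operatorname{shift}(x)/\operatorname{cap}(x)$ subject to $\operatorname{cap}(x)\ge T$.

**Problem.** (Modified MHM Problem) Given $T\ge1$, minimize $\operatorname{shift}(x)$ subject to $\operatorname{cap}(x)\ge T$.

Both objectives differ from the cost, but both optima can be read from the whole table of $F$. This reduction is elementary; the running time comes from Theorem 4.

**Theorem 5.** For integer histograms of mass at most $N$, the general and the modified MHM problems can be solved exactly in time $O(nm+nN\log N)$.

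**Proof.** If $F(T)=\infty$, both problems are infeasible. Otherwise we claim that their optimal values are, respectively,
$$\min_{T\le u\le N}\frac{F(u)}u-1\qquad\text{and}\qquad\min_{T\le u\le N}\bigl(F(u)-u\bigr).$$
A feasible selection of capacity $u$ has cost at least $F(u)$, so its objective values are at least these minima.

Conversely, let $u\ge T$ with $F(u)$ finite. A selection attaining $F(u)$ has capacity at least $u$. So it is feasible, and its objective values are at most $F(u)/u-1$ and $F(u)-u$. This proves the claim. It remains to scan the table of Theorem 4 and trace back a selection for the best $u$. $\square$

**Remark 5.** The bounds of Theorem 3 also hold for the largest number of Pareto-optimal pairs (capacity, shift), where capacity is maximized and shift is minimized. If $x$ gives such a pair, then every selection of larger capacity has larger shift, and hence larger cost. So $\operatorname{cap}(x)$ is a step, which gives the upper bound. For the lower bound, inequality (5) reads $\operatorname{shift}(x)\ge(K-1)(\operatorname{cap}(x)-2t)$. Thus every selection attaining equality in Lemma 6 is Pareto-optimal in this sense as well.
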